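# On the General Form of Pseudoaffine Maps: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A map $T$ is pseudoaffine when $T$ and $-T$ are both pseudomonotone. Bianchi, Hadjisavvas and Schaible proved that the pseudoaffine maps defined on all of $\mathbb{R}^n$ are exactly the maps $T(x)=g(x)(Ax+u)$, where $g$ is a positive function, $A$ is linear and skew-symmetric, and $u$ is a vector. Their proof relies on algebraic topology and projective geometry. We give a short proof by elementary linear algebra. It treats all dimensions at once and makes no use of continuity of $T$.

*Keywords:* Pseudomonotone map, pseudoaffine map, skew-symmetric map

*2020 Mathematics Subject Classification:* 26B25, 47H05, 47N10

## 1. Introduction

Pseudomonotone maps, introduced by Karamardian [6], are to pseudoconvex functions what monotone maps are to convex functions. Requiring pseudomonotonicity of both a map and its negative gives a class which contains the gradients of pseudolinear functions, as well as maps which are not gradients. This note concerns the members of that class whose domain is the whole space.

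A map $T:\mathbb{R}^n\to\mathbb{R}^n$ is *pseudomonotone* if $\langle T(x),y-x\rangle\ge 0$ implies $\langle T(y),y-x\rangle\ge 0$ for all $x,y$. It is *pseudoaffine* if $-T$ is pseudomonotone as well. Writing these two conditions for the pairs $(x,y)$ and $(y,x)$, we see that $T$ is pseudoaffine exactly when

$$\forall x,y\in\mathbb{R}^n,\quad \operatorname{sgn}\langle T(x),y-x\rangle=\operatorname{sgn}\langle T(y),y-x\rangle, \tag{1}$$

where $\operatorname{sgn}$ takes the values $-1,0,1$. Bianchi, Hadjisavvas and Schaible determined all such maps:

**Theorem 1.1** ([2, Theorem 1.4]). *For a map $T:\mathbb{R}^n\to\mathbb{R}^n$, the following are equivalent:*

*a) $T$ is pseudoaffine.*

*b) There are a function $g:\mathbb{R}^n\to(0,+\infty)$, a skew-symmetric linear map $A$ and a vector $u$ with*

$$\forall x\in\mathbb{R}^n,\quad T(x)=g(x)(Ax+u). \tag{2}$$

That (b) implies (a) is immediate: skew-symmetry gives $\langle Ax+u,y-x\rangle=\langle Ay+u,y-x\rangle$, and positive factors do not affect the signs in (1).

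The converse occupies Sections 2–8 of [2], and we know of no other proof in the literature. After a reduction to continuous maps, it deals in turn with $n=2$, with maps having a zero, with $n=3$, and with maps having no zero. Along the way it uses invariance of domain, Borsuk's antipodal theorem and the fundamental theorem of projective geometry.

The proof below needs none of these results. Its starting point is that (2) forces $u=T(0)$ and $\langle T(x),x\rangle=g(x)\langle u,x\rangle$. So if $u\neq0$, there is only one candidate for $g$ outside the hyperplane $u^\perp$. We define $g$ accordingly, and show that $B=T/g-u$ satisfies $\langle B(x),y\rangle=-\langle B(y),x\rangle$ by comparing $x$ and $y$ with the multiples of a single vector of $u^\perp$. This computation is the main step.

Several ingredients have antecedents. Linearity is deduced from a skew-symmetry identity in [2, Proposition 1.3], for the case where $T$ and $-T$ are monotone. Applying (1) at a point common to two hyperplanes $x+T(x)^\perp$ and $y+T(y)^\perp$ is a device of [2, Section 5]. Rescaling a family of linear functionals against one fixed member, so as to obtain a skew-symmetric form, is the method of Fishburn's nontransitive utility theory [4], where a symmetry axiom ensures that the scalings are consistent. Finally, the correspondence $x\mapsto x+T(x)^\perp$ is an affine relative of the null systems of projective geometry [1, 3]. Our main step reflects the classical fact that the lines of a linear complex lying in a plane either pass through one point or comprise all lines of that plane; see [5, Section 5]. No result of these works is assumed here.

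In Section 2 we obtain (2) outside a hyperplane. In Section 3 we extend it to the hyperplane and finish the proof.

## 2. The form of $T$ outside a hyperplane

Throughout this section, $T:\mathbb{R}^n\to\mathbb{R}^n$ is pseudoaffine and $u:=T(0)\neq 0$. Put

$$D=\{x\in\mathbb{R}^n:\langle u,x\rangle\neq 0\}.$$

This set is dense. It also spans $\mathbb{R}^n$: if $x\notin D$ and $v\in D$, then $x+v\in D$ and $x=(x+v)-v$.

For $x\in D$, relation (1) applied to the points $0$ and $x$ shows that

$$g(x):=\frac{\langle T(x),x\rangle}{\langle u,x\rangle}>0 .$$

Setting $B(x)=T(x)/g(x)-u$, we therefore have

$$\forall x\in D,\quad T(x)=g(x)(B(x)+u)\quad\text{and}\quad\langle B(x),x\rangle=0. \tag{3}$$

**Proposition 2.1.** *For all $x,y\in D$, $\langle B(x),y\rangle=-\langle B(y),x\rangle$.*

**Proof.** The numbers $\alpha=\langle u,x\rangle$ and $\beta=\langle u,y\rangle$ are nonzero. Take any real $t\neq0$ and set

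$$z=t(\beta x-\alpha y).$$

Then $\langle u,z\rangle=0$, so $\langle T(z),z\rangle=0$ by (1) applied to $0$ and $z$. Dividing by $t$ gives $\beta\langle T(z),x\rangle=\alpha\langle T(z),y\rangle$, and hence

$$\beta\langle T(z),x-z\rangle=\alpha\langle T(z),y-z\rangle .$$

Applying (1) to the pairs $(z,x)$ and $(z,y)$, we deduce

$$\langle T(x),x-z\rangle=0\iff\langle T(y),y-z\rangle=0. \tag{4}$$

By (3) and $\langle u,z\rangle=0$, these two quantities are

$$\begin{aligned}
\langle T(x),x-z\rangle&=g(x)\big(\alpha-\langle B(x),z\rangle\big)=\alpha\, g(x)\big(1+t\langle B(x),y\rangle\big),\\
\langle T(y),y-z\rangle&=g(y)\big(\beta-\langle B(y),z\rangle\big)=\beta\, g(y)\big(1-t\langle B(y),x\rangle\big).
\end{aligned}$$

Thus (4) says that, for every $t\ne0$,

$$-\langle B(x),y\rangle=\frac1t\iff\langle B(y),x\rangle=\frac1t .$$

If one of the numbers $-\langle B(x),y\rangle$ and $\langle B(y),x\rangle$ is nonzero, taking $t$ to be its reciprocal shows that they are equal. Otherwise both are zero. □

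**Corollary 2.2.** *There is a skew-symmetric linear map $A$ such that $T(x)=g(x)(Ax+u)$ for all $x\in D$.*

**Proof.** Choose a basis $(e_i)$ of $\mathbb{R}^n$ contained in $D$, and let $A$ be the linear map with $Ae_i=B(e_i)$. By Proposition 2.1, $\langle Ae_i,e_j\rangle=-\langle Ae_j,e_i\rangle$ for all $i,j$, so $A$ is skew-symmetric. For $x\in D$ and every $i$, the same proposition gives

$$\langle B(x),e_i\rangle=-\langle Ae_i,x\rangle=\langle Ax,e_i\rangle .$$

Hence $B(x)=Ax$, and (3) yields the claim. □

## 3. The form of $T$ on the whole space

To reach the remaining points we use the standard fact that the signs of a linear form determine it up to a positive factor.

**Lemma 3.1.** *Let $p,q\in\mathbb{R}^n$ satisfy $\operatorname{sgn}\langle p,v\rangle=\operatorname{sgn}\langle q,v\rangle$ for all $v$ in a dense set $D\subseteq\mathbb{R}^n$. Then $p=\gamma q$ for some $\gamma>0$.*

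**Proof.** If $q=0$, then $p$ is orthogonal to $D$, so $p=0$ and we take $\gamma=1$. Let $q\neq0$. By density, $\langle p,v\rangle\langle q,v\rangle\ge0$ for all $v\in\mathbb{R}^n$, so the system $\langle p,v\rangle=1$, $\langle q,v\rangle=-1$ has no solution. Hence $p$ and $q$ are linearly dependent, that is, $p=\gamma q$. Any $v\in D$ with $\langle q,v\rangle\neq0$ shows that $\gamma>0$. □

**Proof of Theorem 1.1.** It remains to show that (a) implies (b). If $T$ vanishes identically, take $g=1$, $A=0$ and $u=0$. Otherwise, since both (a) and (b) are invariant under translations of the variable, we may assume that $u:=T(0)\neq0$. Let $D$, $g$ and $A$ be as in Section 2. By Corollary 2.2, the equality in (2) holds on $D$.

Let $x\notin D$. For every $v\in D$ we have $x+v\in D$. Using (1), then Corollary 2.2, and then $\langle Av,v\rangle=0$, we get

$$\operatorname{sgn}\langle T(x),v\rangle=\operatorname{sgn}\langle T(x+v),v\rangle=\operatorname{sgn}\langle A(x+v)+u,v\rangle=\operatorname{sgn}\langle Ax+u,v\rangle .$$

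By Lemma 3.1, $T(x)=\gamma(Ax+u)$ for some $\gamma>0$. Defining $g(x)=\gamma$, we obtain (2) on all of $\mathbb{R}^n$. □

**Remark 3.2.** Finite dimension plays no role in the argument. Let $X$ be a real Banach space and let $T:X\to X^*$ be defined on all of $X$. If $\langle\cdot,\cdot\rangle$ denotes the duality pairing and $(e_i)$ is a Hamel basis, the proof applies unchanged. It shows that $T$ is pseudoaffine if and only if $T(x)=g(x)(Ax+u)$ on $X$, with $g>0$, $u\in X^*$ and $A:X\to X^*$ linear and skew-symmetric. Moreover, $A$ is bounded by the closed graph theorem: if $x_k\to0$ and $Ax_k\to x^*$, then $\langle x^*,y\rangle=-\lim_k\langle Ay,x_k\rangle=0$ for every $y\in X$.
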